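# EXACT SINGULAR-VALUE LAWS FOR LINEAR ATTENTION AND THE GATED DELTA RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear-time sequence mixers run on contexts far longer than their head dimension. What are the singular values of their token-mixing matrix in that regime? For independent isotropic queries and keys, we obtain the limiting distribution for linear attention, state space duality (SSD) masks and the gated delta rule from one scalar maximization. Causal linear attention follows a half-Cauchy law. Decay or overwriting makes the law compactly supported. We determine its edge, exclude outliers, and compute the exact constants in the stable and effective ranks. For DeltaNet with full overwriting, the stable rank is asymptotically one eighth of the context length. Weak input-dependent gates affect the law only through their mean rate. We also solve causal linear attention and fully overwriting DeltaNet at every fixed head dimension.

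## 1 INTRODUCTION

A recurrent mixer passes $\ell$ tokens through a state of dimension $d$, and it saves computation when $\ell\gg d$. The state must then be reused many times. Linear attention keeps adding to it, SSD models let it decay, and the delta rule erases one direction before each write. Which spectrum does each policy produce?

Anonymous (2027) studies the singular values of the SSD matrix $M=L\odot QK^\top$ and proves that its rank proxies grow. With Gaussian factors, that paper finds two kinds of limiting law. Fixed decay gives $\delta_0$. No decay, with $\ell/d$ tending to a finite positive limit, gives a law whose moments are sums over pairings. The paper leaves the gated delta rule open, since its transitions are noncommuting matrices built from the keys.

We first let $d\to\infty$ and $\ell/d\to\infty$, with decay acting over about $d$ tokens. The three policies then belong to one two-parameter family of laws, which we compute. The determinant $\det(I+sMM^\top)$ is generated by a $d\times d$ Riccati recursion. One token changes the characteristic polynomial of this recursion by an amount that depends, to leading order, on a single normalized trace. This reduces the matrix problem to a saddle point in two scalar variables.

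We then keep $d$ fixed. Traces no longer concentrate, but for two of the mixers the recursion has an explicit invariant distribution, which determines the spectrum.

### 1.1 Related Work

The closest work is Anonymous (2027), whose matrices and rank proxies we use. Softmax spectra are studied by Nait Saada et al. (2025), Hayase & Karakida (2026) and Li & Yao (2026). Nazari & Rusch (2026) examine the spectrum of the recurrent state, which is a different matrix from the token mixer. Triangular matrices with independent entries follow the law of Dykema & Haagerup (2004). Here the dependence between entries survives in the limit.

The determinant recursion is the filter of Kalman (1960). Vakili & Hassibi (2008) apply Stieltjes transforms to large random Riccati recursions. Hachem et al. (2019) express the mutual information of ergodic channels through such recursions and recover a Marchenko–Pastur limit. Our edge proof adapts the barrier method of Batson et al. (2012), used for sample covariance matrices by Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018). We combine it with a drift argument in the style of Hajek (1982).

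The fixed-width results belong to the tradition of solvable disordered chains (Dyson, 1953). For linear attention, the invariant law is the generalized inverse Gaussian law known from random continued fractions (Letac & Seshadri, 1983; Bernadac, 1995; Letac & Wesołowski, 2000), and our contribution is its application. The case $d=1$ corresponds to the model of Marklof et al. (2007). For DeltaNet, the invariant law is of matrix Kummer type, a family with a related independence property (Koudou, 2012). We are not aware of an earlier proof of its invariance under this recursion. Fyodorov & Le Doussal (2026) solve a different multichannel model, with white-noise potential.

### 1.2 Gated Delta-Rule Model

Given $q_t,k_t\in\mathbb R^d$, gates $a_t\in(0,1]$ and an erase strength $\beta\in[0,2]$, define

$$
M_{ij}=\mathbf 1_{\{i\ge j\}}\,q_i^\top A_iA_{i-1}\cdots A_{j+1}k_j,\qquad A_t=a_t(I-\beta k_tk_t^\top). \tag{1}
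$$

This $\ell\times\ell$ matrix maps inputs $(\omega_t)$ to outputs $(q_t^\top h_t)$, where $h_t=A_th_{t-1}+k_t\omega_t$ and $h_0=0$. It covers three architectures.

1. **Causal linear attention** (Katharopoulos et al., 2020) has $\beta=0$ and $a_t=1$.
2. **RetNet and Mamba-2** (Sun et al., 2023; Dao & Gu, 2024) have $\beta=0$, so that $M=L\odot QK^\top$.
3. **DeltaNet and Gated DeltaNet** (Schlag et al., 2021; Yang et al., 2025) have $\beta>0$. Their usual mixer is $\beta M$, which has the same rank proxies.

Let $\nu_\ell$ be the empirical distribution of the singular values $s_j(M)$, and put

$$
\mathcal I(s)=\frac1\ell\log\det(I+sMM^\top)=\int\log(1+sx^2)\,d\nu_\ell(x).
$$

The stable rank is $\operatorname{srank}(M)=\|M\|_F^2/\|M\|_{\rm op}^2$. For $p=1,2$, $\operatorname{erank}_p(M)$ is the exponential of the Shannon entropy of the weights $s_j^p/\sum_is_i^p$.

### 1.3 Contribution

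- **One limiting law for all three architectures.** Theorem 1 gives a variational formula with a finite-size error bound. Theorem 3 extends the law to gates that depend on the queries and keys.
- **The edge and the rank constants.** Theorem 2 identifies the limiting operator norm and the leading constants of all three rank proxies.
- **Exact solutions at fixed width.** Theorem 4 determines the law for linear attention and fully overwriting DeltaNet at every $d$.

## 2 THEORY OF LONG-CONTEXT SPECTRA

### 2.1 Growing Head Dimension

**Assumption 1 (Isotropic factors).** The vectors $q_1,k_1,q_2,k_2,\dots$ are independent and uniform on the unit sphere. The erase strength $\beta$ is fixed, and $b:=\beta(2-\beta)\in[0,1]$.

**Assumption 2 (Decay on the scale of the state).** For a fixed $\lambda\ge0$, every gate equals $a=e^{-\lambda/(2d)}$.

The *long-context limit* means $d\to\infty$ and $\ell/d\to\infty$.

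#### 2.1.1 The Limiting Law

**Theorem 1 (Variational formula).** *Under Assumptions 1 and 2, define for $s>0$*

$$
V(s)=\max_{0<v<1}\Big\{2\log\Big(\sqrt{1-bv}+\sqrt{sv(1-v)}\Big)-\lambda v\Big\}. \tag{2}
$$

*(i) There is $C=C(s,\lambda,\beta)$ such that, for all $\ell$ and $d$,*

$$
\mathbb E\,|\mathcal I(s)-V(s)|\le C\Big(\frac1{\sqrt d}+\frac d\ell\log\Big(2+\frac\ell d\Big)\Big).
$$

*(ii) A unique probability measure $\mu=\mu_{\lambda,b}$ on $[0,\infty)$ satisfies $\int\log(1+sx^2)\,d\mu=V(s)$ for all $s>0$. In the long-context limit, $\nu_\ell\Rightarrow\mu$ in probability.*

#### 2.1.2 Spectral Edge and Rank Constants

Weak convergence does not determine the stable rank, which a single outlier can change. The next result excludes outliers.

**Theorem 2 (Edge and ranks).** *Under Assumptions 1 and 2, suppose $\lambda+b>0$. Set*

$$
R(w)=\frac{w(1+w)(b+\lambda+\lambda bw)^2}{(1+bw)\big(1+2w+\lambda w(1+w)\big)^2},\qquad x_*=\Big(\max_{w>0}R(w)\Big)^{-1/2}.
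$$

*(i) The largest point of the support of $\mu$ is $x_*$, and $\int x^2d\mu=1/(\lambda+b)$.*

*(ii) For each $\varepsilon>0$ there are $c,C>0$ such that, for all $\ell$ and $d$,*

$$
\mathbb P\{\|M\|_{\rm op}>x_*+\varepsilon\}\le C\ell e^{-c\sqrt d}.
$$

*(iii) Write $m_p=\int x^pd\mu$. In the long-context limit with $\log\ell=o(\sqrt d)$, in probability,*

$$
\|M\|_{\rm op}\to x_*,\qquad
\frac{\operatorname{srank}(M)}\ell\to\frac1{(\lambda+b)x_*^2},\qquad
\frac{\operatorname{erank}_p(M)}\ell\to m_p\exp\Big(-\frac1{m_p}\int x^p\log x^p\,d\mu\Big).
$$

**Remark 1 (Gaussian factors).** For $\beta=0$, Theorems 1(ii) and 2(iii) also hold for the $N(0,I/d)$ factors of Anonymous (2027). That mixer is the spherical one with its rows and columns multiplied by the Gaussian norms. All but $o_{\mathbb P}(\ell)$ of these norms are $1+o(1)$, which suffices for weak convergence by the rank inequality. All of them are $1+o_{\mathbb P}(1)$, uniformly, when $\log\ell=o(d)$.

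#### 2.1.3 Selective Gates

Selective models compute their gates from the same tokens as their queries and keys. The following comparison is deterministic, so it permits any such dependence.

**Theorem 3 (Only the mean rate matters).** *Let $\mathcal I^{\rm sel}$ correspond to gates $a_t=e^{-\lambda_t/(2d)}$ with $\lambda_t\ge0$. Let $\mathcal I$ correspond to the same factors and the constant rate $\lambda\ge0$. Partition $\{1,\dots,\ell\}$ into intervals $J$ of length at most $m$, and put $\Delta=\ell^{-1}\sum_J|\sum_{t\in J}(\lambda_t-\lambda)|$. Then*

$$
\sup_{s>0}|\mathcal I^{\rm sel}(s)-\mathcal I(s)|\le4\Delta+\frac md(2\lambda+\Delta).
$$

*In particular, suppose Assumption 1 holds and $(\lambda_t)$ has the law of a fixed stationary ergodic sequence with mean $\lambda$. Then $\nu_\ell\Rightarrow\mu_{\lambda,b}$ in probability in the long-context limit, for every coupling of the gates with the factors.*

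### 2.2 Fixed Head Dimension

**Theorem 4 (Two solvable mixers).** *Fix $d\ge1$ and $a_t=1$. Let all factors be independent, with $q_t\sim N(0,I/d)$. In each case below, as $\ell\to\infty$, $\nu_\ell$ converges weakly in probability to the unique law $\mu_d$ with $\int\log(1+sx^2)\,d\mu_d=V_d(s)$ for all $s>0$.*

*(i) Causal linear attention. If $\beta=0$ and $k_t\sim N(0,I/d)$, then*

$$
V_d(s)=2\,\mathbb E\log\det X,
$$

*where the positive definite $d\times d$ matrix $X$ has density proportional to*

$$
(\det X)^{-d/2}\exp\Big(-\frac d{2\sqrt s}\operatorname{tr}(X+X^{-1})\Big).
$$

*(ii) DeltaNet. If $\beta=1$ and $k_t$ is uniform on the unit sphere, then*

$$
V_d(s)=\mathbb E\log\det(I+GG^\top)-\mathbb E\log\det(I+\bar G\bar G^\top),
$$

*where $G\in\mathbb R^{d\times d}$ and $\bar G\in\mathbb R^{d\times(d-1)}$ have densities proportional to*

$$
e^{-\frac d{2s}\|G\|_F^2}\det(I+GG^\top)^{-(d-1)/2}
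\quad\text{and}\quad
e^{-\frac d{2s}\|\bar G\|_F^2}\det(I+\bar G\bar G^\top)^{-d/2}.
$$

## 3 EXPLICIT CASES

Define $r=r(s)>0$ by $\int(1+sx^2)^{-1}d\mu=1/(1+r)$.

**Corollary 1.** *(i) Causal linear attention. The law $\mu_{0,0}$ is half-Cauchy, with density*

$$
\frac4{\pi(1+4x^2)},\qquad x\ge0.
$$

*(ii) SSD decay. For $b=0<\lambda$, $r$ is the positive root of*

$$
s^2-4sr^2=\lambda^2r^2(1+r)^2,
$$

*and $x_*=\min_{y>0}\{y+\lambda^{-1}\sqrt{4+y^{-2}}\}$.*

*(iii) DeltaNet with $\beta=1$. The law $\mu_{0,1}$ has density*

$$
\frac{\sqrt{8-x^2}}{\pi(1+x^2)},\qquad0\le x\le2\sqrt2.
$$

*In the regime of Theorem 2(iii), $\operatorname{srank}(M)/\ell\to1/8$ and $\operatorname{erank}_2(M)/\ell\to e^2/16$.*

**Decay and overwriting have different spectra.** Direct averaging gives $\mathbb EM_{ij}^2=d^{-1}\{a^2(1-b/d)\}^{i-j}$ for $i\ge j$. Thus $(\lambda,b)=(1,0)$ and $(0,1)$ have the same limiting variance profile. Their laws nevertheless differ. The stable rank is about $0.10\,\ell$ with decay and $0.125\,\ell$ with overwriting.

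**Reflections leave the law unchanged.** The erase strength enters only through $\beta(2-\beta)$. Householder transitions, which have $\beta=2$, therefore give the same law as $\beta=0$.

## 4 CONCLUSION

At long context, the singular values of an isotropic gated delta-rule mixer are determined by a decay rate and an erase rate. With neither, the law is half-Cauchy. With either, it has a finite edge, and the ranks are linear in $\ell$ with computable constants.

The results concern one head with independent isotropic factors and constant $\beta$. The edge theorem also requires a constant gate. Token-dependent erase strengths, channelwise gates and correlated queries and keys remain open, and we make no claim about trained checkpoints.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked, and no numerical experiments were run.

## PROOF ROADMAP

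Appendix A derives exact one-token identities for a Riccati recursion. Appendix B uses them at positive $s$ to find the limiting law, and Appendix C uses them at negative $s$ to bound the operator norm. Appendix D compares gate sequences. Appendix E finds the invariant distributions at fixed width.

**Notation.** The sub-exponential norm is $\|\cdot\|_{\psi_1}$. Constants $c,C$ may change between lines and never depend on $\ell$, $d$ or the token index.

## A THE RICCATI RECURSION

**Roadmap.** We factor the determinant, compute the effect of one token, and record two probabilistic tools.

For real $s$ and $P_0\succeq0$, define

$$
\bar P_t=A_tP_{t-1}A_t^\top+k_tk_t^\top,\qquad
D_t=1+s\,q_t^\top\bar P_tq_t,\qquad
P_t=\bar P_t-\frac{s\bar P_tq_tq_t^\top\bar P_t}{D_t}. \tag{3}
$$

Let $O\in\mathbb R^{\ell\times d}$ have rows $q_i^\top A_i\cdots A_1$, and put $\Sigma=MM^\top+OP_0O^\top$.

**Lemma 1 (Kalman factorization).** *If $D_1,\dots,D_{t-1}\ne0$, the $t$-th leading principal minor of $I+s\Sigma$ is $D_1\cdots D_t$. If $s>0$ and all $\|A_t\|_{\rm op}\le1$, then*

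$$
0\le\sum_{t\le\ell}\log D_t-\ell\,\mathcal I(s)\le d\log\Big(1+\frac sd\|P_0\|_{\rm op}\sum_{t\le\ell}\|q_t\|^2\Big). \tag{4}
$$

*Proof.* Let $s>0$. Take $h_0\sim N(0,P_0)$ and independent standard Gaussians $\omega_t,\omega_t'$. The observations $\sqrt s\,q_t^\top h_t+\omega'_t$ have covariance $I+s\Sigma$. By Gaussian conditioning, $\bar P_t$ and $P_t$ are the conditional covariances of $h_t$ before and after observation $t$, and $D_t$ is the conditional variance of that observation. This proves the factorization. Both sides are rational in $s$, so it extends to real $s$.

The difference in (4) is nonnegative and at most $\log\det(I+sP_0^{1/2}O^\top OP_0^{1/2})$. The arithmetic–geometric mean inequality finishes the proof. □

For $P\succeq0$ and $z\ne0$ with $zI+P$ invertible, write

$$
B_P(z)=P(zI+P)^{-1},\qquad v_P(z)=\frac1d\operatorname{tr}B_P(z).
$$

**Lemma 2 (Write and read identities).** *Let $\|k\|=1$, $T=I-\beta kk^\top$ and $x=k^\top B_P(z)k$. Then*

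$$
\det\Big(I+\frac{TPT+kk^\top}z\Big)=\det\Big(I+\frac Pz\Big)\Big(1-bx+\frac{1-x}z\Big). \tag{5}
$$

*Let $D=1+sq^\top Pq\ne0$, $P'=P-sPqq^\top P/D$ and $y=q^\top B_P(z)q$. Then*

$$
D\det(I+P'/z)=\det(I+P/z)\,(1+szy). \tag{6}
$$

*Proof.* For $\beta\ne1$ we have $(\det T)^2=1-b$ and

$$
zI+TPT+kk^\top=T\Big(zI+P+\frac{1+bz}{1-b}kk^\top\Big)T.
$$

Apply the matrix determinant lemma, using $k^\top(zI+P)^{-1}k=(1-x)/z$. The case $\beta=1$ follows by continuity. For (6), use the same lemma and $P-P^2(zI+P)^{-1}=zB_P(z)$. □

**Lemma 3 (Spherical quadratic forms).** *Let $k$ be uniform on the unit sphere. For deterministic $P\succeq0$ and symmetric $N$,*

$$
\mathbb E\sup_{z>0}|k^\top B_P(z)k-v_P(z)|^2\le\frac{32}d,\qquad
\Big\|k^\top Nk-\frac{\operatorname{tr}N}d\Big\|_{\psi_1}\le\frac{C\|N\|_F}d.
$$

*Proof.* Write $k=g/\|g\|$ with $g$ standard Gaussian, in an ordered eigenbasis of $P$. For every $z>0$, the eigenvalues of $B_P(z)$ form a monotone sequence in $[0,1]$. Summation by parts bounds the supremum by

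$$
\max_j\Big|\sum_{i\le j}\Big(k_i^2-\frac1d\Big)\Big|=\frac1{\|g\|^2}\max_j\Big|S_j-\frac jdS_d\Big|,\qquad S_j=\sum_{i\le j}(g_i^2-1).
$$

The left side is independent of $\|g\|$, and $\mathbb E\|g\|^4\ge d^2$. Doob's inequality gives $\mathbb E\max_jS_j^2\le8d$, proving the first bound.

For the second, let $N_0$ be the traceless part of $N$. Then $k^\top N_0k=\mathbb E[g^\top N_0g\mid k]/d$. Apply Jensen's inequality and the Gaussian bound $\|g^\top N_0g\|_{\psi_1}\le C\|N_0\|_F$. □

**Lemma 4 (From determinants to laws).** *Let $\nu_n$ be random probability measures on $[0,\infty)$. Suppose $\int\log(1+sx^2)\,d\nu_n\to V(s)$ in probability for each $s>0$, where $V$ is deterministic and finite and $V(0+)=0$. Then $V$ is this transform of a unique probability measure $\mu$, and $\nu_n\Rightarrow\mu$ in probability.*

*Proof.* The limit $V$ is concave, hence continuous. From any subsequence, extract one with almost sure convergence at all rational $s$. Convergence at $s=1$ gives tightness. Every limit point $\mu$ satisfies

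$$
\int\log\frac{1+x^2}{1+sx^2}\,d\mu=V(1)-V(s),
$$

because the integrand is bounded and continuous. Letting $s\downarrow0$ gives $\int\log(1+x^2)\,d\mu=V(1)$, so $\mu$ has transform $V$. Finally, $1-sV'(s)=\int(1+sx^2)^{-1}d\mu$ determines $\mu$ by uniqueness of Stieltjes transforms. □

## B THE LIMITING LAW

**Roadmap.** The maximum in (2) is a saddle value in two variables $(z,v)$. Holding $z$ fixed gives the upper bound. Moving $z$ so that $v_{P_t}(z)$ stays fixed gives the lower bound.

*Proof of Theorem 1.* **The saddle point.** Put

$$
f_z(x)=\log\Big(1-bx+\frac{1-x}z\Big),\qquad g_z(y)=\log(1+szy).
$$

For $z>0$ and $x,y\in[0,1)$, Cauchy–Schwarz gives

$$
f_z(x)+g_z(y)\ge2\log\Big(\sqrt{1-bx}+\sqrt{sy(1-x)}\Big). \tag{7}
$$

Let $h(v)$ be the function maximized in (2). We have $h'(0+)=+\infty$, and either $h$ or $h'$ tends to $-\infty$ as $v\uparrow1$. Hence $h$ has an interior maximizer $v_*$.

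Define $z_*>0$ by $z_*^2=(1-v_*)/\{sv_*(1-bv_*)\}$. Then (7) is an equality at $z=z_*$, $x=y=v_*$. The function $f_{z_*}(v)+g_{z_*}(v)-\lambda v$ lies above $h$ and touches it at $v_*$. Therefore

$$
f_{z_*}(v_*)+g_{z_*}(v_*)-\lambda v_*=V(s),\qquad f_{z_*}'(v_*)+g_{z_*}'(v_*)=\lambda. \tag{8}
$$

**One token.** Define

$$
Z_t(z)=\sum_{i\le t}\log D_i+\log\det(I+P_t/z).
$$

Lemma 2 gives

$$
Z_t(z)-Z_{t-1}(z)=f_z(x)+g_z(y)-\lambda u. \tag{9}
$$

Here $x=k_t^\top B_{a^2P_{t-1}}(z)k_t$ and $y=q_t^\top B_{\bar P_t}(z)q_t$. The last term is the effect of the gate: $u$ is the average of $v_{e^{-\theta}P_{t-1}}(z)$ over $0\le\theta\le\lambda/d$.

Scaling $P$ by $e^{-\theta}$ changes $v_P(z)$ by at most $\theta/4$. By interlacing, a perturbation of rank $j$ changes it by at most $j/d$. Writing has rank at most two and reading has rank at most one. Lemma 3, applied conditionally to $k_t$ and then to $q_t$, therefore gives random variables $\delta_t$ with $\mathbb E\delta_t^2\le C/d$ such that

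$$
|x-v_{P_t}(z)|,\ |y-v_{P_t}(z)|,\ |u-v_{P_t}(z)|\le\delta_t\quad\text{for all }z>0. \tag{10}
$$

**Upper bound.** Take $P_0=0$ and $z=z_*$. By concavity and (8), the increment (9) is at most

$$
V(s)+f'_{z_*}(v_*)(x-u)+g'_{z_*}(v_*)(y-u)\le V(s)+C\delta_t.
$$

Since $Z_0=0$ and $\ell\,\mathcal I(s)\le Z_\ell(z_*)$, we obtain $\mathbb E(\mathcal I(s)-V(s))_+\le C/\sqrt d$.

**Lower bound.** As $\mathcal I\ge0$, we may assume that $d$ is large. Take $P_0=I$. Writing preserves positive definiteness because $T$ fixes $k^\perp$. Reading preserves it because $P_t^{-1}=\bar P_t^{-1}+sq_tq_t^\top$. Thus $v_{P_t}(z)$ decreases from $1$ to $0$, and

$$
\Phi_t:=\min_{z>0}\{Z_t(z)+dv_*\log z\}
$$

is attained at the point $z_t$ where $v_{P_t}(z_t)=v_*$. Using $z_t$ as a trial point at time $t-1$ gives

$$
\Phi_t-\Phi_{t-1}\ge Z_t(z_t)-Z_{t-1}(z_t).
$$

Let $\delta=\frac12\min\{v_*,1-v_*\}$. If $\delta_t\le\delta$, then (7), (9) and (10) bound the right side below by $V(s)-C\delta_t$.

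The event $\delta_t>\delta$ has probability at most $C/d$. On it we use the cruder lower bound $\log(1-x)-\lambda$ for (9). Let $\mathbf e$ be a unit eigenvector for the smallest eigenvalue of $P_{t-1}$. Then

$$
1-x\ge(\mathbf e^\top k_t)^2\{1-v_{a^2P_{t-1}}(z_t)\}\ge(\mathbf e^\top k_t)^2(1-v_*-3/d).
$$

The $L^4$ norm of $\log(\mathbf e^\top k_t)^2$ is $O(\log d)$. By Hölder's inequality, this event contributes $O(d^{-3/4}\log d)$. Hence

$$
\mathbb E\big(V(s)-\Phi_t+\Phi_{t-1}\big)_+\le C/\sqrt d. \tag{11}
$$

At the endpoints, $\Phi_0=d\min_z\{\log(1+1/z)+v_*\log z\}\ge0$ and $\operatorname{tr}P_\ell\le d+\ell$. By (4),

$$
\Phi_\ell\le Z_\ell(1)\le\ell\,\mathcal I(s)+d\log(1+s\ell/d)+d\log(2+\ell/d).
$$

Summing (11) proves (i). Since $0\le V(s)\le2\log(1+\sqrt s/2)$, Lemma 4 gives (ii). □

**Lemma 5 (Algebraic form).** *For $s>0$, the number $r$ of Section 3 and any maximizer $v$ in (2) satisfy*

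$$
r^2(1-bv)=sv(1-v),\qquad r\{1-2v-\lambda v(1-v)\}=v(1-v)\Big(\lambda+\frac b{1-bv}\Big). \tag{12}
$$

*Proof.* The transform $V$ is differentiable, with $sV'(s)=r/(1+r)$. With $v$ held fixed, the maximand lies below $V$ and touches it at $s$. Equating their $s$-derivatives gives the first identity. The second is then $h'(v)=0$. □

## C THE SPECTRAL EDGE

**Roadmap.** Continuing (12) to negative $v$ shows that the support reaches $x_*$. For the upper bound, we run (3) at negative $s$ and keep $P_t$ below a barrier, which forces every $D_t$ to be positive.

Throughout, $\lambda+b>0$. Define

$$
\rho(w)=\frac{w(1+w)\{\lambda+b/(1+bw)\}}{1+2w+\lambda w(1+w)}\in(0,1),\qquad\text{so that}\quad R(w)=\rho(w)^2\frac{1+bw}{w(1+w)}. \tag{13}
$$

The function $R$ tends to zero at $0$ and at $\infty$. Fix a maximizer $w_0$.

### C.1 The Support Reaches $x_*$

Solving (12) expresses $r=\hat r(v)$ and $s=\hat s(v)$ as rational functions. They are analytic near $(-\infty,0]$ and satisfy $\hat r(-w)=-\rho(w)$ and $\hat s(-w)=-R(w)$.

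As $s\downarrow0$, the inequality $0\le V(s)\le2\log(\sqrt{1-bv_*}+\sqrt s)-\lambda v_*$ forces $v_*\to0$. Since $\hat r(v)\sim(\lambda+b)v$ and $\hat s(v)\sim(\lambda+b)^2v$,

$$
\int x^2d\mu=\lim_{s\downarrow0}\frac rs=\frac1{\lambda+b}.
$$

Suppose $\mu$ is supported in $[0,x_1]$ with $0<x_1<x_*$. Then $\mathcal S(s)=\int(1+sx^2)^{-1}d\mu$ is analytic for $s>-x_1^{-2}$, an interval containing every $-R(w)$. The identity $(1+\hat r(v))\mathcal S(\hat s(v))=1$ holds at points accumulating at $v=0$. By analytic continuation,

$$
(1-\rho(w))\,\mathcal S(-R(w))=1\qquad\text{for all }w>0.
$$

Differentiating at $w_0$ gives $\rho'(w_0)=0$. But $(1+bw)/\{w(1+w)\}$ has a strictly negative derivative, so (13) gives $R'(w_0)<0$. This contradiction shows that $\sup\operatorname{supp}\mu\ge x_*$.

### C.2 No Outliers

Fix $0<\sigma<R(w_0)$, and run (3) with $s=-\sigma$ and $P_0=0$. We show that all $D_t$ are positive with probability at least $1-C\ell e^{-c\sqrt d}$. Lemma 1 and Sylvester's criterion then give $\|M\|_{\rm op}<\sigma^{-1/2}$, proving Theorem 2(ii).

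**Step 1: a drift function.** Put

$$
U(\zeta,w)=1+bw-\frac{1+w}\zeta,\qquad W(\zeta,w)=1-\sigma\zeta w,
$$

$$
\alpha=\frac{1+w}{\zeta U}-\frac{\sigma\zeta w}W,\qquad
\gamma=\frac{1/\zeta-b}U+\frac{\sigma\zeta}W,\qquad
\Psi(\zeta,w,p)=p\alpha+\gamma-\lambda.
$$

Let $\rho_0=\rho(w_0)$ and $\zeta_0=(1+w_0)/\{\rho_0(1+bw_0)\}>1$. If $\sigma$ were equal to $R(w_0)$, then at $(\zeta_0,w_0)$ we would have $U=(1-\rho_0)(1+bw_0)$ and $W=1-\rho_0$. By (13), this gives

$$
\alpha=0,\qquad\gamma=\frac1{1-\rho_0}\Big(\frac{\rho_0}{w_0}+\frac{\rho_0}{1+w_0}-\frac b{1+bw_0}\Big)=\lambda,
$$

so $\Psi$ would vanish for every $p$.

The part of $\Psi$ that depends on $\sigma$ is $\sigma\zeta(1-pw)/W$, which is strictly increasing in $\sigma$ when $pw<1$. At $\zeta_0$, the affine functions $U,W$ are positive on $[0,w_0]$, and $\partial_w\gamma$ is a sum of squares. Thus, for our $\sigma$, the function $\Psi(\zeta_0,\cdot,\cdot)$ is negative on the compact set

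$$
\Gamma=\big([0,w_0]\times\{0\}\big)\cup\big(\{w_0\}\times[0,(w_0+w_0^2)^{-1}]\big).
$$

By continuity, there is $\eta>0$ such that

$$
U,W\ge\eta\ \text{ and }\ \Psi\le-\eta\qquad\text{if }0\le\log(\zeta/\zeta_0)\le3\eta\text{ and }\operatorname{dist}((w,p),\Gamma)\le\eta. \tag{14}
$$

**Step 2: the barrier.** For $\kappa>0$, let $\varphi(w)=\kappa w+(w-w_0)_+^2/(2\kappa)$. If $w\ge0$ and $\varphi'(w)(w+w^2)\le1$, then $(w-w_0)_+\le\kappa/w_0$. We can therefore fix $\kappa$ so small that this condition implies

$$
\varphi(w)\le\eta,\qquad\operatorname{dist}\big((w,\varphi'(w)),\Gamma\big)\le\eta. \tag{15}
$$

For $0\preceq Y\prec\zeta I$, put

$$
N=Y(\zeta I-Y)^{-1},\qquad w_Y(\zeta)=\frac{\operatorname{tr}N}d,\qquad J_Y(\zeta)=\frac{\operatorname{tr}(N+N^2)}d\ge w_Y+w_Y^2.
$$

We have $\zeta\partial_\zeta\log\det(I-Y/\zeta)=\operatorname{tr}N$ and $\zeta\partial_\zeta N=-(N+N^2)$. Define

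$$
\Lambda(Y)=\min\big\{\log(\zeta/\zeta_0)+\varphi(w_Y(\zeta)):\ \zeta\ge\zeta_0,\ \zeta>\|Y\|_{\rm op}\big\}.
$$

Suppose $\Lambda(Y)\le3\eta$. Let $\zeta$ be the smallest minimizer, and write $w=w_Y(\zeta)$, $J=J_Y(\zeta)$ and $p=\varphi'(w)$. Optimality gives $pJ\le1$, with equality if $\zeta>\zeta_0$. Hence $J\le1/\kappa$, and both (15) and (14) apply. If also $\Lambda(Y)\ge2\eta$, then $\log(\zeta/\zeta_0)\ge\eta$ and $pJ=1$.

**Step 3: one token.** Take $d$ large, since bounded $d$ is absorbed in $C$. Condition on $Y=a^2P_{t-1}$ with $\Lambda(Y)\le3\eta$, and keep $\zeta$ as in Step 2.

Put $x=k_t^\top Nk_t$ and $x'=k_t^\top(N+N^2)k_t$. Both $\|N\|_F^2$ and $\|N+N^2\|_F$ are at most $dJ$. Lemma 3 gives

$$
\|x-w\|_{\psi_1}\le C/\sqrt d,\qquad\|x'\|_{\psi_1}\le C,\qquad\mathbb Ex'=J. \tag{16}
$$

Choose a constant $\eta_1>0$ such that moving $w$ by at most $\eta_1$ leaves $U,W\ge\eta/2$. The event $E_1=\{|x-w|\le\eta_1,\ x'\le\sqrt d\}$ fails with probability at most $Ce^{-c\sqrt d}$.

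On $E_1$, identity (5) at $z=-\zeta$ has the positive factor $U(\zeta,x)$, so $\det(\zeta I-\bar P_t)>0$. The quadratic forms of $\bar P_t$ and $Y$ agree on $k_t^\perp$. Thus $\zeta I-\bar P_t$ has at least $d-1$ positive eigenvalues, and hence $\bar P_t\prec\zeta I$. Logarithmic differentiation of (5) gives

$$
X_1:=d\{w_{\bar P_t}(\zeta)-w\}=\frac{(1+x)/\zeta+(1/\zeta-b)x'}{U(\zeta,x)}.
$$

Differentiate once more, using $|\zeta\partial_\zeta x'|\le(1+2\|N\|_{\rm op})x'\le C\sqrt d\,x'$. On $E_1$ this gives

$$
|w_{\bar P_t}(\zeta)-w|\le\frac C{\sqrt d},\qquad
|J_{\bar P_t}(\zeta)-J|\le\frac{C(1+x'^2+\sqrt d\,x')}d\le\frac{C(1+x')}{\sqrt d}\le C. \tag{17}
$$

Define $y,y'$ from $(q_t,\bar P_t)$ as $x,x'$ were defined from $(k_t,Y)$. Conditionally on $k_t$, on $E_1$, the bounds (16) hold for $y,y'$, with $\mathbb Ey'=J_{\bar P_t}(\zeta)$. Hence

$$
E=E_1\cap\{|y-w|\le\eta_1,\ y'\le\sqrt d\}
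$$

fails with probability at most $Ce^{-c\sqrt d}$.

On $E$ we have $D_t\ge W(\zeta,y)>0$, because $q_t^\top\bar P_tq_t\le\zeta y$. So $P_t$ is a positive rank-one update of $\bar P_t$, and (6) shows that $P_t\prec\zeta I$. Differentiating (6) gives

$$
X_2:=d\{w_{P_t}(\zeta)-w_{\bar P_t}(\zeta)\}=\frac{\sigma\zeta(y'-y)}{W(\zeta,y)}.
$$

Let $X=X_1+X_2$ on $E$, and $X=0$ otherwise. Then $|X|\le C\sqrt d$ and $\|X\|_{\psi_1}\le C$. Replacing $x$ and $y$ by $w$ in $X_1+X_2$ costs at most $C(1+x')|x-w|+C(1+y')|y-w|$. The resulting expression is affine in $x',y'$. By (16), (17) and Cauchy–Schwarz,

$$
\mathbb EX=\alpha+\gamma J+O(d^{-1/2}). \tag{18}
$$

**Step 4: confinement.** Write $\Lambda_t=\Lambda(a^2P_t)$, so $\Lambda_0=0$. If $\Lambda_{t-1}\ge2\eta$, use the trial point $a^2\zeta\ge\zeta_0$ for $\Lambda_t$, noting that $w_{a^2P_t}(a^2\zeta)=w_{P_t}(\zeta)$. Otherwise use $\zeta$, noting that $w_{a^2P_t}(\zeta)\le w_{P_t}(\zeta)$. Since $\varphi'$ is $1/\kappa$-Lipschitz, on $E$ we get

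$$
d(\Lambda_t-\Lambda_{t-1})\le\xi_t:=pX+\frac{X^2}{2\kappa d}-\lambda\mathbf 1_{\{\Lambda_{t-1}\ge2\eta\}}.
$$

Here $|\xi_t|\le C\sqrt d$ and, conditionally, $\|\xi_t\|_{\psi_1}\le C$. If $\Lambda_{t-1}\in[2\eta,3\eta]$, then $pJ=1$, so (18) and (14) give $\mathbb E\xi_t\le-\eta/2$. For a small constant $\theta>0$, it follows that

$$
\mathbb Ee^{\theta\xi_t}\le1-\theta\eta/2+C\theta^2\le1,
$$

conditionally on the past.

Let $\tau$ be the first step at which $E$ fails or $\Lambda_t>3\eta$. The first alternative occurs by time $\ell$ with probability at most $C\ell e^{-c\sqrt d}$. In the second, let $n-1$ be the last earlier time with $\Lambda_{n-1}<2\eta$. Then $\Lambda_n\le5\eta/2$, the process stays in $[2\eta,3\eta]$ from $n$ to $\tau-1$, and $\sum_{n<t\le\tau}\xi_t\ge\eta d/2$.

For each fixed $n$, the process

$$
\exp\Big(\theta\sum_{n<t\le j}\xi_t\mathbf 1_{\{t\le\tau,\ \Lambda_{t-1}\ge2\eta\}}\Big),\qquad j\ge n,
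$$

is a nonnegative supermartingale. The maximal inequality and a union bound over $n$ bound the probability of the second alternative by $\ell e^{-\theta\eta d/2}$. On $\{\tau>\ell\}$ every $D_t$ is positive, as required. □

### C.3 Rank Constants and Explicit Laws

*Proof of Theorem 2.* Part (ii) was just proved. Applying it with $\ell=d^2$ and using Theorem 1 gives $\operatorname{supp}\mu\subset[0,x_*]$. With Section C.1, this proves (i).

In (iii), weak convergence and (ii) give $\|M\|_{\rm op}\to x_*$. The $\nu_\ell$-integrals of the continuous functions $x^p$ and $x^p\log x^p$ therefore converge. Substituting them into the definitions gives the rank limits. □

*Proof of Corollary 1.* (i) The maximizer is $v=1/2$, so $V(s)=2\log(1+\sqrt s/2)$ and $r=\sqrt s/2$. By partial fractions, the stated density has the same $r$.

(ii) For $b=0$, (12) reads $r^2=sv(1-v)$ and $s(1-2v)=\lambda r(1+r)$. Square the second equation and use the first. For the edge, substitute $y^2=w(1+w)$ in $R$.

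(iii) Here (12) gives $s=r(1+2r)$, so $1/(1+r)=4/(3+\sqrt{1+8s})$. The stated density has this transform, by partial fractions and

$$
\int_0^{\sqrt8}\frac{\sqrt{8-x^2}}{1+sx^2}\,dx=\frac{\pi(\sqrt{1+8s}-1)}{2s}.
$$

Thus $x_*^2=8$ and $m_2=1$. From (2), $\int\log x^2\,d\mu=\lim_{s\to\infty}\{V(s)-\log s\}=-\log4$. The logarithmic moment of the semicircle law gives $\int(1+x^2)\log x^2\,d\mu=\log4-2$. Subtracting, $\int x^2\log x^2\,d\mu=\log16-2$, which yields $e^2/16$. □

## D SELECTIVE GATES

**Roadmap.** The derivative of the log-determinant in one rate is bounded, and it varies slowly with the position of that rate.

*Proof of Theorem 3.* Let $\Pi_t$ project onto the coordinates $i\ge t$, and put $f(x)=sx/(1+sx)$. From (1), $\partial M/\partial\log a_t=\Pi_tM-M\Pi_t$. Hence

$$
\frac\partial{\partial\lambda_t}\log\det(I+sMM^\top)=-\frac{n_t}d,\qquad n_t=\operatorname{tr}\Pi_t\{f(MM^\top)-f(M^\top M)\}.
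$$

Since $0\le f\le1$, we have $|n_{t+1}-n_t|\le1$.

The block $j<t\le i$ of $M$ factors through the state, so it has rank at most $d$. Deleting it leaves a matrix with two square diagonal blocks, for which the trace defining $n_t$ is zero. By the resolvent identity, the deletion changes each of $f(MM^\top)$ and $f(M^\top M)$ by a matrix of rank at most $2d$ and norm at most one. Thus $|n_t|\le4d$.

Interpolate linearly between the two rate sequences. On each interval $J$, compare $n_t$ with its first value. The derivative along the interpolation is at most

$$
\frac1d\Big|\sum_tn_t(\lambda_t-\lambda)\Big|\le4\ell\Delta+\frac md\sum_t|\lambda_t-\lambda|\le4\ell\Delta+\frac md\,\ell(2\lambda+\Delta)
$$

in absolute value. This proves the inequality. For ergodic rates, use consecutive intervals of length $m=\lfloor\sqrt d\rfloor$. The mean ergodic theorem gives $\mathbb E\Delta\to0$, and Theorem 1 and Lemma 4 finish the proof. □

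## E FIXED HEAD DIMENSION

**Roadmap.** In each model, writing and reading exchange two explicit distributions. The ergodic theorem then evaluates the determinant.

*Proof of Theorem 4.* Fix $s>0$. For positive definite states, (3) gives

$$
P_t^{-1}=\bar P_t^{-1}+sq_tq_t^\top,\qquad\log D_t=\log\det\bar P_t-\log\det P_t. \tag{19}
$$

**Invariant law for linear attention.** Put $\chi=d/(2\sqrt s)$. Let $\pi_\pm$ have densities proportional to

$$
(\det X)^{\pm1/2-(d+1)/2}e^{-\chi\operatorname{tr}(X+X^{-1})}
$$

on the positive definite cone. Inversion preserves $(\det X)^{-(d+1)/2}dX$, so it exchanges $\pi_+$ and $\pi_-$.

In the variable $X=\sqrt sP$, writing adds $uu^\top$ to $X$, and reading adds an independent copy of $uu^\top$ to $X^{-1}$. The vector $u$ has density proportional to $e^{-\chi\|u\|^2}$. Starting from $\pi_-$, the density at $X$ after writing is proportional to

$$
(\det X)^{-\frac{d+2}2}e^{-\chi\operatorname{tr}(X+X^{-1})}
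\int_{u^\top X^{-1}u<1}(1-u^\top X^{-1}u)^{-\frac{d+2}2}\exp\Big(-\frac{\chi\,u^\top X^{-2}u}{1-u^\top X^{-1}u}\Big)du.
$$

Substitute $u=X^{1/2}y$ and then $w=y/\sqrt{1-\|y\|^2}$, for which $dw=(1-\|y\|^2)^{-(d+2)/2}dy$. The integral becomes

$$
(\det X)^{1/2}\int_{\mathbb R^d}e^{-\chi w^\top X^{-1}w}dw\ \propto\ \det X.
$$

So writing maps $\pi_-$ to $\pi_+$. By inversion, reading maps $\pi_+$ back to $\pi_-$. In this stationary regime, (19) gives $\mathbb E\log D_t=2\mathbb E_{\pi_+}\log\det X=V_d(s)$.

**Invariant law for DeltaNet.** We show that writing maps the law of $(I+GG^\top)^{-1}$ to that of $(I+\bar G\bar G^\top)^{-1}$, and that reading maps it back. All these laws are invariant under orthogonal conjugation, so it suffices to follow eigenvalues.

For writing, we may take $k=e_d$. Let $g^\top$ be the last row of $G$, and let $G_1$ consist of the other rows. Put $H=(I+gg^\top)^{-1/2}G_1^\top$. By the Schur complement formula, the new state is $(I+H^\top H)^{-1}\oplus1$, which has the eigenvalues of $(I+HH^\top)^{-1}$. Moreover,

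$$
\det(I+GG^\top)=(1+\|g\|^2)\det(I+HH^\top),\qquad dG_1=(1+\|g\|^2)^{(d-1)/2}dH,
$$

$$
\|G\|_F^2=\|H\|_F^2+g^\top(I+HH^\top)g.
$$

The powers of $1+\|g\|^2$ cancel. Integrating out $g$ contributes $\det(I+HH^\top)^{-1/2}$, so $H$ has the law of $\bar G$.

For reading, (19) gives the new state $(I+FF^\top)^{-1}$, where $F=[\bar G,\sqrt s\,q]$. By the cofactor formula, $F$ has density proportional to

$$
e^{-\frac d{2s}\|F\|_F^2}\det(I+F^\top F)^{-d/2}\{e_d^\top(I+F^\top F)^{-1}e_d\}^{-d/2}.
$$

Multiply $F$ on the right by an independent Haar orthogonal matrix. This leaves $FF^\top$ unchanged and replaces the last factor by its spherical average. For $S\succ0$, the spherical average of $(u^\top Su)^{-d/2}$ is $(\det S)^{-1/2}$, as one sees by integrating $e^{-x^\top Sx}$ in polar coordinates. The rotated matrix therefore has the law of $G$. Again (19) gives $\mathbb E\log D_t=V_d(s)$.

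**Convergence.** Start (3) from the invariant law, independently of the factors. The sequence $\log D_t$ is stationary and integrable. By Birkhoff's theorem, its averages converge almost surely to a variable with mean $V_d(s)$. By (4), $\mathcal I(s)$ has the same limit.

Deleting the first $n$ tokens amounts to removing $n$ columns of $M$. This changes $\ell\,\mathcal I(s)$ by at most $n\log(1+s\|M\|_F^2)$, which is $O(\log\ell)$ almost surely. The limit is therefore a tail variable of the independent factors, and it equals $V_d(s)$ by the zero–one law.

It remains to check $V_d(0+)=0$. In case (ii), $\bar P_t\preceq I$ gives $V_d(s)\le s$. In case (i), $V_d(s)\le\sqrt s\,\mathbb E_{\pi_+}\operatorname{tr}X/d$. The expectation of $\operatorname{tr}(X+X^{-1})$ is nonincreasing in $\chi$, since its derivative is minus a variance, so it stays bounded as $s\downarrow0$. Lemma 4 completes the proof. □
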